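# Stable rounding for the Hitchcock transportation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a transportation plan can be rounded to a random unsplit plan that reacts only slightly to changes of the input. For every ε > 0, each sink receives at most 1+ε times its fractional load plus the size of one source. For nonnegative costs, the expected cost grows by a factor of at most 1+ε. The roundings of two plans can be coupled so that the expected number of reassigned sources is at most C(ε) times the ℓ₁-distance between the plans, where each source is normalized to mass 1. The constant C(ε) is very large, but it is independent of the numbers of sources and sinks and of the supplies.

*Keywords:* Hitchcock transportation problem; Generalized assignment problem; Randomized rounding; Recourse

## 1. Introduction

In the Hitchcock transportation problem, the supplies of n sources are distributed among k sinks. Often a source must not be split. In VLSI placement, for example, the sources are modules and the sinks are regions of a chip. One then rounds a fractional solution. If the instance changes a little, most modules should stay where they are.

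Brenner's algorithm [6] rests on two facts. First, cancelling cycles leaves at most k−1 sources split. Second, if the sources are inserted by decreasing supply, each insertion changes the flow on a number of edges that depends only on k. We ask whether one can have no split sources and few changes at the same time, for arbitrary modifications and with no dependence on k. Some modifications force even a fractional solution to move far. So the question is whether *rounding* must cause additional movement.

Our main result is that it costs only a constant factor. Let z(x,y) be the fraction of source x that is sent to sink y. For every ε > 0 we construct a random unsplit solution with three properties:

- Source x goes to y with probability at most (1+ε)z(x,y).
- With certainty, the load of each sink y is at most 1+ε times its fractional load plus the size of the largest source x with z(x,y) > 0.
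- If z changes to z′, the solution can be updated by reassigning at most C(ε)‖z−z′‖₁ sources in expectation.

Up to the factors 1+ε, the first two properties are the guarantee of Shmoys and Tardos [21]. As in their work, the size of a source may depend on the sink. The third property is new. To our knowledge, earlier methods either lose a factor of log n in the number of reassignments or a factor of log log n / log log log n in the load [16]. The result covers arrivals, departures, and changes of costs and capacities, provided that these do not depend on our random choices. Every reassignment counts as 1, whatever the size of the source.

The core is a theorem on bipartite matchings. If every sink has fractional load at most 1−ε, there is such a stable rounding to a matching that covers *every* source. Without this slack the statement is false.

Our bound on C(ε) is triply exponential in a polynomial of 1/ε. If a sink may be overloaded by O(ε⁻² log(1/ε)) sources instead of one, a much simpler algorithm achieves the constant O(1/ε). This is a mild relaxation for unbalanced instances with many small sources.

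Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 contains the construction and the proofs.

## 2. Assignments and their distances

Let X be a set of n *sources* and Y a set of k *sinks*. A *fractional assignment* is a map z : X×Y → [0,1] with Σ_y z(x,y) = 1 for all x. We write z(X,y) := Σ_x z(x,y), and ‖·‖ denotes the ℓ₁-norm. An *assignment* is a map σ : X → Y, which we identify with its incidence vector.

Given *sizes* p : X×Y → ℝ≥0, we set

$$\ell_z(y):=\sum_x p(x,y)z(x,y),\qquad p_z(y):=\max\{p(x,y)\mid z(x,y)>0\},$$

with max ∅ := 0. A solution f of the Hitchcock problem with supplies b corresponds to z(x,y) = f(x,y)/b(x) and p(x,y) = b(x).

Let d(σ,σ′) be the number of sources on which σ and σ′ differ. For distributions μ, μ′ on assignments, W(μ,μ′) is the minimum of E d(σ,σ′) over all couplings of σ ∼ μ and σ′ ∼ μ′.

A construction is *seeded* if it is a function of its input and of a random seed whose law does not depend on the input. Two inputs are then always compared under the same seed. We use correlated sampling [15]: there is a seeded way to sample from a distribution q on Y such that the samples from q and q′ differ with probability at most ‖q−q′‖.

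Throughout, 0 < ε ≤ 1/2.

## 3. Previous approaches

Lenstra, Shmoys and Tardos [18] round fractional assignments with an overload of one source per sink. Shmoys and Tardos [21] also preserve the cost, by a reduction to bipartite matching. Dependent rounding [7] preserves all edge probabilities. These methods shift flow along paths and cycles of unbounded length, so a small change of the input can affect the whole output. Correlated sampling [15] is stable, but ignores capacities.

Gupta, Kumar and Stein [9] study arriving sources whose sizes do not depend on the sink. They keep the load within a factor O(log log nk) of the optimum with O(1) amortized reassignments. Krishnaswamy, Li and Suriyanarayana [16] allow general sizes. They maintain a (1+ε)-approximate fractional solution with constant amortized movement and round it in two ways. A deterministic rounding gives the load factor 2+ε with O_ε(log n) amortized reassignments. A randomized one gives the factor O(log log n / log log log n) with O(1) reassignments. In both cases the dependence on n comes from the rounding.

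Dynamic rounding of fractional matchings [5] and Lipschitz continuous matching algorithms [17] approximately preserve size or weight, but may leave sources unmatched. Our main difficulty is to cover the last few sources. History-independent load balancing [3] treats sources with two random choices, whereas our graphs are arbitrary. The offline problem of minimizing costs plus reassignments was studied by Gupta, Talwar and Wieder [10]. For bipartite perfect matchings it has no constant-factor approximation unless P = NP, even with two time steps [1].

We use several known tools:

- coupling from the past [20], in Section 4.1;
- the cycle cancelling of [6, Lemma 1] in the randomized form of [7], together with the random-order argument of [19], in Section 4.2;
- the monomer–dimer model [12], with its decay of correlations [2,14], its solution on trees (see [22]) and its coupling along alternating paths [4], in Section 4.3;
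- random alternating walks as in [8] and a finite-size criterion in the spirit of [11], also in Section 4.3;
- the slots of [21], shortened and grouped into blocks as in [16], in Section 4.4.

## 4. Our approach

We first treat matchings. We make z a multiple of 1/K for a constant K, which bounds the degrees of its support. Then we cancel all short cycles. Unlike cancelling all cycles, this is a local operation.

The support now looks locally like a tree. This lets us write down a random matching that covers almost all sources and in which alternating walks soon meet free sinks. We route the uncovered sources fractionally along such walks. The support of the result falls into components of bounded expected size, and these are rounded separately.

### 4.1. Sinks with large capacity

**Lemma 1.** *There is an integer K = O(ε⁻² log(1/ε)) with K ≥ 30/ε for which the following holds. For the fractional assignments z with z(X,y) ≤ (1−ε)K for all y, there is a seeded assignment N(z) such that*

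(i) *every sink receives at most (1−ε/2)K sources,*

(ii) *x is assigned to y with probability at most (1+ε/4)z(x,y), and*

(iii) *E d(N(z),N(z′)) ≤ 2‖z−z′‖.*

**Proof.** Let κ := ⌊(1−ε/2)K⌋. Call an assignment *feasible* if it sends at most κ sources to each sink. Fix an order of X.

For assignments A and N we define Φ(A,N) as follows. Start with A. While some sink holds more than κ sources, not all of them *switched*, take its first unswitched source x, declare x switched, and move it to N(x).

The process terminates. Steps at different sinks commute and do not disable each other, so the result does not depend on their order. If N is feasible, then so is Φ(A,N).

Call a sink *full* if a step is performed at it. Let Γ be the multigraph on Y with an edge {A(x),N(x)} for every x. A *cluster* is a component of the subgraph of Γ induced by the full sinks. A full sink ends with at least κ sources, and a source that ends in a cluster S also started in S. Hence |A⁻¹(S)| ≥ κ|S|. Set D_x := |A⁻¹(S)| if A(x) lies in a cluster S, and D_x := 0 otherwise.

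*Claim 1: Deleting x from the instance changes final positions only for sources that start in the cluster of A(x). If A(x) is not full, it changes none.*

Imitate the run without x in the instance with x. Whenever x is the first unswitched source at the sink in question, switch x before the imitated step. All these steps are legal. Afterwards, a further step is possible only at the position of x, and each later step takes place at a sink that has received an additional source. Thus all additional steps take place in the cluster of A(x). This proves Claim 1.

*Claim 2: Let N be fixed, with at most 2K sources per sink. Let the values of A be independent, with at most (1−ε)K+1 sources per sink in expectation. Then E[D_x | A(x)] ≤ ε/10.*

After conditioning on A(x), the expected loads are at most (1−ε)K+2 ≤ K. So the expected number of edges of Γ at any sink is at most 3K. A cluster of size s containing A(x) has a spanning tree formed by s−1 sources. There are at most 4^s rooted plane trees on s vertices. Hence the probabilities of all possible spanning trees sum to at most (12K)^s.

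Fix such a tree with vertex set S, and let Z count the other sources that start in S. Then Z is a sum of independent indicators. If S is a cluster, then Z ≥ (κ−1)s and |A⁻¹(S)| ≤ 2Z. Moreover, (κ−2)s − EZ ≥ εKs/3. Bernstein's inequality gives

$$E[2Z;\,Z\ge(\kappa-1)s]\le 2Ks\,\Pr[Z\ge(\kappa-2)s]\le 2Ks\,e^{-\varepsilon^2Ks/20}.$$

For a suitable K of the stated order, Σ_{s≥1} 2Ks(12K)^s e^{−ε²Ks/20} ≤ ε/10. This proves Claim 2.

Now obtain A = A(z) by correlated sampling, independently for each source. Let N and N′ be feasible. Transform N into N′ one source at a time. All intermediate assignments have at most 2K sources per sink. When N(x) is changed, compare both runs with the run without x. The two claims yield

$$E\,d(\Phi(A,N),\Phi(A,N'))\le \tfrac{\varepsilon}{5}\,d(N,N').\tag{1}$$

Next let ‖z−z′‖ ≤ 1, and transform A(z) into A(z′) one source at a time. Claim 2 applies to all intermediate assignments. Conditioning on the two positions of the changed source, we get

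$$E\,d(\Phi(A(z),N),\Phi(A(z'),N))\le(1+\tfrac{\varepsilon}{5})\|z-z'\|.\tag{2}$$

By flow integrality, the support of z contains a feasible assignment N₀. Let A₁, A₂, … be independent copies of A(z), and set

$$N_t:=\Phi(A_1,\Phi(A_2,\dots\Phi(A_t,N_0)\dots)).$$

By (1), E d(N_t,N_{t+1}) ≤ n(ε/5)^t. So the sequence almost surely becomes constant. Its limit N(z) is feasible, which is (i).

We have N(z) = Φ(A₁,Ñ(z)), where Ñ is a copy of the construction that is independent of A₁. Given Ñ(z), source x is switched with probability at most ε/10. So the probability q in (ii) satisfies q ≤ z(x,y) + εq/10, which proves (ii).

By (1) and (2), the expectation Δ in (iii) satisfies Δ ≤ εΔ/5 + (1+ε/5)‖z−z′‖. This proves (iii) for ‖z−z′‖ ≤ 1. The general case follows by subdividing the segment from z to z′. □

### 4.2. Removing short cycles

From now on, K is as in Lemma 1 and η := ε/2. An *integral plan* is a map a : X×Y → ℤ≥0 whose sum is K at each source and at most (1−η)K at each sink. Its support is a bipartite graph of maximum degree at most K.

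**Lemma 2.** *For every g there is a seeded map a ↦ ā on integral plans such that E ā = a, the support of ā has no cycle of length at most g, and*

$$E\|\bar a-\bar a'\|\le K\exp\big(g(2K)^g\big)\,\|a-a'\|.$$

**Proof.** The seed gives two independent uniform numbers in [0,1] to every cycle of length at most g in the complete bipartite graph. We process the cycles in the order of their first numbers.

If a cycle currently has an edge of value 0, we skip it. Otherwise, let s and s′ be the minimum values on its two classes of alternate edges. With probability s′/(s+s′), we subtract s on the first class and add s on the second. With the remaining probability, we subtract s′ on the second class and add s′ on the first. The second random number makes this choice.

Each step preserves all vertex sums and all expectations. It leaves a zero edge on the cycle, and zero edges stay zero.

Suppose that ā and ā′ differ on an edge e on which a and a′ agree. Then some sequence of r ≥ 1 cycles, processed in this order, leads from an edge on which a and a′ differ to e, and consecutive cycles share an edge. These cycles lie in the union of the two supports, which has maximum degree at most 2K.

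From a given initial edge, there are at most (g(2K)^g)^r choices of the sequence and of e. Each sequence has the right order with probability at most 1/r!. Summing over r ≥ 0 proves the bound, because each edge contributes at most K. □

### 4.3. Rounding without short cycles

Let a be an integral plan whose support G has no cycle of length at most g. The constant g is fixed below. Set

$$\theta:=(1-\eta)^{1/4},\qquad \beta:=\frac K\theta+\frac{K^2}{\theta(1-\theta)}.$$

Choose γ ∈ (0,η/8], then a positive integer T, and then δ ∈ (0,η] such that

$$2\beta(2K\gamma)^{1/4}\le\tfrac12,\qquad K(1-\eta)^{T-1}+K^{2T+1}\delta\le\gamma.\tag{3}$$

**A random matching.** For the edges e = uv and the vertices v of G, define

$$m_e:=\frac{(1-\delta)a_e}{K},\qquad m_v:=1-\sum_{e\ni v}m_e,\qquad \lambda_e:=\frac{m_e(1-m_e)}{m_um_v}.$$

Then m_v = δ at sources and m_v ≥ η at sinks. Both m_e and 1−m_e are at least 1/(2K). The values λ_e at any vertex sum to at most Λ := K/δ².

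Let M be a random matching of G whose law ν is proportional to ∏_{e∈M} λ_e.

**Routing the unmatched sources.** Regard each edge e as a bundle of a_e *strands*. Independently for each edge e = (x,y), choose a uniformly random injection π_e from the strands at y outside e to the strands at x outside e. The first set has at most (1−η)K−a_e elements and the second has K−a_e.

Consider a strand s on an edge outside M. If its sink is covered by e ∈ M, we call π_e(s) the *successor* of s. Every strand has at most one predecessor. A strand is *active* if it can be reached by zero or more successor steps from a strand at an unmatched source. Define

$$h_e:=\begin{cases}\text{the number of active strands on }e,& e\notin M,\\ K-\text{the number of active strands at }y,& e=(x,y)\in M.\end{cases}$$

The two ends of an edge of M have equally many active strands. Hence h has sum K at every source and sum at most K at every sink. Let H be the support of h. It consists of M and the edges that carry active strands.

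**The final matching.** By König's edge-colouring theorem, each component of H, with multiplicities h, splits into K matchings that cover all its sources. We fix such a splitting by a rule that depends only on the component and its multiplicities. In each component we independently choose one of the K matchings uniformly at random. Their union is an injective assignment, whose law we denote by ρ_a.

We must show that the components of H are small. For a path P, let U_r(P) be the set of vertices at distance at most r from P. The *state* of a vertex is the edge of M that covers it, if there is one.

Suppose that the edges meeting U := U_{2T}(P) form a tree. We define the *tree law* Pr* for the states in U by the following Markov chain. A root v chooses an incident edge f with probability m_f, and no edge with probability m_v. Now let v be a child reached through an edge e. If e has been chosen, it is the state of v. Otherwise v chooses f ≠ e with probability m_f/(1−m_e), and no edge with probability m_v/(1−m_e). The injections π_e are independent of the states, as before.

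Multiplying these probabilities shows that a configuration has probability proportional to a product over its chosen edges. The factor is λ_e for an edge inside U, and m_e/m_u for an edge e that leaves U at the vertex u ∈ U. In particular, the root is irrelevant. So every edge e is chosen with probability m_e, and every source in U is unmatched with probability δ.

Call an event *local to P* if it depends only on the states in U and on the π_e for edges e meeting U.

**Lemma 3.** *There is a constant c₀ = c₀(ε) with the following property. Let L ≥ 2, R := ⌈c₀ log L⌉ and g ≥ L+2R+2. Then R ≥ 2T+2, and for every path P with at most L edges and every event F local to P,*

$$\Pr[F\mid \text{the values of }1_{e\in M}\text{ and }\pi_e\text{ for all }e\not\subseteq U_R(P)]\le(1+\eta/4)\Pr\nolimits^*[F].$$

**Proof.** By the bound on g, the edges meeting U_R(P) form a tree. We measure depth by the distance from P. The conditioning deletes some vertices of depth R. On the rest of U_R(P), the law of M is still proportional to ∏λ_e.

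For a vertex w ∉ P, let r̃_w be the probability that w is unmatched in this model restricted to the subtree rooted at w. Set r̃_w := 0 for deleted vertices. At depths less than R,

$$\tilde r_w=\Big(1+\sum_{w'\text{ child of }w}\lambda_{ww'}\tilde r_{w'}\Big)^{-1}.\tag{4}$$

The numbers r_w := m_w/(1−m_e) ≤ 1, where e joins w to its parent, also satisfy (4). Indeed, λ_{ww′}r_{w′} = m_{ww′}/m_w.

The conditional law of the states in U has the same product form as the tree law. The only difference is that an edge e = uw leaving U has the factor λ_e r̃_w instead of λ_e r_w.

At depth R−1, both r and r̃ lie in [1/(1+Λ),1]. In logarithmic coordinates, (4) contracts the maximum norm by the factor Λ/(1+Λ). So at depth 2T+1,

$$|\log(\tilde r_w/r_w)|\le\zeta:=\Big(\frac{\Lambda}{1+\Lambda}\Big)^{R-2T-2}\log(1+\Lambda).$$

At most (L+1)K^{2T+1} edges leave U. Hence the probabilities of a configuration under the two laws differ by a factor of at most exp(2ζ(L+1)K^{2T+1}). For large c₀, this is at most 1+η/4 for all L ≥ 2. □

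Since R = O(log L), we can now fix L with

$$16\beta(L+1)K^{2R+2}\theta^L\le\tfrac12.\tag{5}$$

We set g := L+2R+2. All these constants depend only on ε.

**Lemma 4.** *For every path P with L edges there is an event F_P, local to P, that holds whenever P ⊆ H. For every vertex v,*

$$\sum_{P\text{ starting at }v}\Pr\nolimits^*[F_P]\le 8\beta\theta^L.$$

**Proof.** For w ∈ P, let B_w be the set of vertices in U_{2T}(P) whose nearest vertex on P is w. Call w *marked* if one of the following holds:

- B_w contains an unmatched source;
- there are T successive strands inside B_w, and the sink of the last one is w or is matched to w.

Given M, a strand has a predecessor with probability at most ((1−η)K−a_e)/(K−a_e) ≤ 1−η, where e is the matching edge at its source. Tracing a strand backwards in a tree uses distinct injections. By (3), therefore, Pr*[w is marked] ≤ γ.

We will use the following observation. Let an active strand lie on an edge outside P. Suppose that its sink is w, or is a vertex outside P that is matched to w. Then w is marked. Indeed, the backward trace moves away from P, and it either reaches an unmatched source in B_w or contains T strands inside B_w.

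A *run* is a subpath f₁,e₁,f₂,…,e_{r−1},f_r of P, read in either direction, such that f_i ∉ M, e_i ∈ M, and f₁,…,f_r carry r successive strands. A *block* is a run or a single edge of M. Let F_P be the event that, for some i, the path P can be cut into i blocks such that at least (i−1)/4 of the i+1 block ends are marked. This event is local to P.

Assume that P ⊆ H. Link two edges of P∖M if they are separated on P by a single edge of M whose ends are both unmarked. By the observation, every active strand on the downstream edge has its predecessor on the upstream edge. So each maximal chain of linked edges forms a run. The remaining edges of P∩M are single blocks, and no two of these are adjacent. If there are j runs and i blocks, then i ≤ 2j+1.

Let x be the source at the upstream end of one of these runs. If x is unmatched, it is marked. If x is matched to a vertex outside P, it is marked by the observation. Otherwise x is matched to a neighbour y on P. Then x or y is marked, since otherwise the chain could be extended. Both x and y are block ends. Each marked vertex is obtained in this way from at most two runs. So at least j/2 ≥ (i−1)/4 block ends are marked, and F_P holds.

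It remains to bound the sum. Fix the lengths and types of the blocks and a set of block ends that are to be marked. This determines P∩M. Root the tree law at v. The probability of the prescribed pattern and marks is a product with one factor for each vertex of P, conditional on whether the preceding edge is in M.

At a prescribed mark, the factor is at most 2Kγ, because the condition has probability at least 1/(2K). At the other block ends we bound the factor by 1. The strand conditions in the runs depend only on the π_e with e ∈ P, and the marks do not depend on these.

We now sum over P from its start. A single block has at most K choices. A run has at most K² choices for its first edge and a strand on it. Extending a run from f by a matching edge e and a further edge f′ contributes the factor

$$\frac{m_e}{1-m_f}\cdot\frac{a_{f'}}{K-a_e}.$$

The sum of this factor over e and f′ is at most 1−η, for the following reasons.

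*Case 1: P follows the strands.* Then f and e meet at a sink. The second fractions sum to 1 for each e, and the first fractions sum to at most 1−η.

*Case 2: P runs against the strands.* Then e and f′ meet at a sink. The second fractions sum to at most 1−η for each e, and the first fractions sum to at most 1.

Thus runs with q edges have total weight at most K²θ^{2q−2}. If we divide the weight of each block with q edges by θ^q and sum over all types and lengths, we obtain at most β. There are at most 2^{i+1} sets of block ends. By (3), the sum in the lemma is at most

$$\theta^L\sum_{i\ge1}2^{i+1}\beta^i(2K\gamma)^{(i-1)/4}\le8\beta\theta^L.\qquad\square$$

A long path of H may come back close to itself, and then the tree law no longer describes it. We deal with this by keeping only well separated parts of the path.

**Lemma 5.** *Let D be a set of vertices, and condition on arbitrary possible states of the vertices in D. The expected number of vertices in components of H that meet D is at most C₁|D|, where C₁ := 2(L+1)K^{2R+L+1}.*

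**Proof.** Let Q be a path in H from D to a vertex u. Set P₀ := D. Given P_i, let w be the last vertex of Q at distance at most 2R from P_i in G. If at most L edges of Q follow w, stop. Otherwise, let P_{i+1} be the subpath with L edges that starts at the vertex after w.

The sets P₀,…,P_t obtained in this way have pairwise distances greater than 2R. The path P_{i+1} starts within distance 2R+1 of P_i. The vertex u is within distance 2R+L of P_t. All the events F_{P₁},…,F_{P_t} hold.

Fix a sequence with these distance properties. The states in D and the events F_{P₁},…,F_{P_i} depend only on edges that are not contained in U_R(P_{i+1}). By Lemma 3, the conditional probability of F_{P_{i+1}} is at most 2Pr*[F_{P_{i+1}}].

A ball of radius r has at most K^{r+1} vertices. By Lemma 4 and (5), the expected number of such sequences of length t ≥ 1 for which all the events hold is at most 2^{−t}|D|. Each sequence accounts for at most C₁/2 vertices u. The case t = 0 accounts for at most C₁|D|/2 vertices. □

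**Lemma 6.** *Let a and a′ be integral plans whose supports have no cycle of length at most g. Then*

(i) *under ρ_a, each edge e is used with probability at most (1+η/2)a_e/K, and*

(ii) *W(ρ_a,ρ_{a′}) ≤ 4C₁(1+2Λ)‖a−a′‖.*

**Proof.** (i) The probability equals E h_e/K. Apply Lemma 3 to the path consisting of e. It gives Pr[e ∈ M] ≤ (1+η/4)a_e/K.

If a strand of e is active, then it is the last of T successive strands, or there is an unmatched source within distance 2T of its source. By Lemma 3 and (3), this has probability at most 2γ ≤ η/4. Hence E h_e ≤ (1+η/2)a_e.

(ii) Let D be the set of ends of edges on which a and a′ differ, so |D| ≤ 2‖a−a′‖. For the edges that avoid D we have λ_e = λ′_e, and we take π_e = π′_e.

Draw M ∼ ν and M″ ∼ ν′ independently. Let D* consist of D and all vertices connected to D in M∪M″. Given D* and the states of its vertices, the restrictions of M and M″ to the other vertices have the same law. Let M′ agree with M″ on D* and with M elsewhere. Then M′ ∼ ν′.

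At most two alternating paths of M∪M″ start at any vertex of D. Reveal one of them edge by edge. Unless it has closed a cycle, its current end is unmatched in the relevant matching with conditional probability at least 1/(1+Λ). So its expected length is at most Λ, and E|D*| ≤ (1+2Λ)|D|.

Given D* and its states, each of M and M′ has the conditional law considered in Lemma 5. So the components of H and H′ that meet D* contain at most 2C₁E|D*| vertices in expectation.

Let v be any other vertex. An active strand in its component of H has its entire backward trace in that component. Along this trace, the states and injections agree in the two constructions. So the strand is also active for a′. The converse holds by symmetry. Hence v has the same component, with the same multiplicities, in H and H′. We choose the same matching on each common component, and (ii) follows. □

### 4.4. Handling sizes

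Shmoys and Tardos cut the sorted sources at each sink into slots. A small change can shift all later slot boundaries. Random restarts confine this effect.

**Lemma 7.** *Let s ≥ 1 and α := ε/3. There is a seeded map z ↦ ẑ, where ẑ is a fractional assignment of X to a finite set of slots. This set depends only on the seed, and each slot belongs to one sink. Moreover:*

(i) *Each slot has mass at most (1−α)s, and the slots of y together contain z(x,y) of source x.*

(ii) *If an assignment in the support of ẑ puts at most s sources into each slot, then the load of y is at most (1+ε)ℓ_z(y) + s·p_z(y).*

(iii) *E‖ẑ−ẑ′‖ = O(1/ε)·‖z−z′‖.*

**Proof.** The seed contains an independent Poisson process of rate α/s on [0,1) for every pair (x,y). For each sink y, fix an order of the sources by nonincreasing size. Lay intervals of lengths z(x,y) end to end in this order. The interval of x inherits the Poisson points in [0,z(x,y)).

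The origin is a *restart*. A Poisson point is a restart if its distance from the preceding point, or from the origin if there is none, is at least s/α. Beginning at each restart, cut off slots of length (1−α)s up to the next restart or the end of the line. The last of these slots may be shorter. A slot is named by its sink, its restart, and its index after that restart. Let ẑ record the overlaps of source intervals with slots. Then (i) holds.

For (ii), the first slot of y receives load at most s·p_z(y). Consider a slot that does not begin at a restart. It follows a slot of full length whose sources are at least as large. So it receives at most 1/(1−α) times the fractional load of that slot.

Now consider a slot that begins at a later restart. It follows a stretch between two restarts of length at least s/α. So it receives at most α times the fractional load of that stretch. Since 1/(1−α)+α ≤ 1+ε, we get (ii).

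The construction makes sense for every z ∈ [0,1]^{X×Y}. So for (iii) it suffices to increase one entry by t ≤ 1. This inserts an interval I of length t at some position τ. Nothing changes before τ.

Extend the Poisson process beyond the end of the line. Let q be the first old point after τ, and let ξ be its distance from τ. Let ξ′ be the distance from q to the first later restart. Then Eξ = s/α, and Wald's identity gives Eξ′ ≤ 3s/α. Nothing changes after that restart.

The interval I contains a point with probability at most αt/s, independently of ξ and ξ′. If it contains none, the set of restarts changes only if the gap before q crosses the length s/α. This has probability at most αt/s, implies ξ ≤ s/α, and is independent of ξ′. In both cases ‖ẑ−ẑ′‖ ≤ t+2(ξ+ξ′). So these cases contribute O(t) to the expectation.

Otherwise the restarts are unchanged, and O(1+(ξ+ξ′)/s) slot boundaries move by t relative to the old intervals. This contributes O(t/α). □

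### 4.5. The algorithm

> STABLE ROUNDING ALGORITHM
>
> *Input:* A fractional assignment z with z(X,y) ≤ 1−ε for all y ∈ Y.
>
> *Output:* An injective assignment.
>
> ① Replace each source by K copies and apply Lemma 1. Let a(x,y) be the number of copies of x assigned to y.
>
> ② Replace a by the plan ā of Lemma 2, with g as in Section 4.3.
>
> ③ Draw M and the injections π_e, and compute h.
>
> ④ In each component of the support of h, choose one of its K matchings uniformly at random.

We can now prove the main results.

**Theorem 8.** *There is a constant C(ε), independent of X and Y, with the following property. For all fractional assignments z, z′ that send at most 1−ε to each sink, the output distributions μ_z, μ_{z′} are supported on injective assignments and satisfy*

$$\Pr_{\sigma\sim\mu_z}[\sigma(x)=y]\le(1+\varepsilon)z(x,y),\qquad W(\mu_z,\mu_{z'})\le C(\varepsilon)\|z-z'\|.$$

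**Proof.** By Lemma 1, step ① yields an integral plan with E a ≤ (1+ε/4)Kz and E‖a−a′‖ ≤ 4K‖z−z′‖. Step ② preserves expectations. By Lemma 6(i), the pair (x,y) is used with probability at most (1+ε/4)²z(x,y) ≤ (1+ε)z(x,y).

For the second bound, run steps ① and ② on z and z′ with the same seeds, chosen independently for the two steps. Given the resulting plans, use the coupling of Lemma 6. The three constants multiply. □

In this proof, K, 1/γ and T can be taken polynomial in 1/ε. Then 1/δ and g are exponential in a polynomial of 1/ε, and Lemma 2 makes C(ε) triply exponential.

**Theorem 9.** *There is a constant C′(ε) with the following property. For all X, Y and sizes p, one can associate with every fractional assignment z a distribution μ_z on assignments such that*

(i) *Pr[σ(x) = y] ≤ (1+ε)z(x,y) for all x and y,*

(ii) *ℓ_σ(y) ≤ (1+ε)ℓ_z(y) + p_z(y) for all y, with probability 1, and*

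(iii) *W(μ_z,μ_{z′}) ≤ C′(ε)‖z−z′‖.*

*If p_z(y) in (ii) is replaced by O(ε⁻² log(1/ε))·p_z(y), there is a seeded construction with C′(ε) = O(1/ε).*

**Proof.** Apply Lemma 7 with s = 1. Given its seed, round ẑ by Theorem 8 with ε/3 in place of ε, treating the slots as sinks. Send each source to the sink of its slot. The three assertions follow from the three parts of Lemma 7.

For the last statement, let s be the constant K of Lemma 1 for ε/3. Apply Lemma 7 with this s, and round ẑ by Lemma 1 alone. □

We now consider changing instances. An absent source is assigned to a private dummy sink with size and cost 0. An arrival or departure then contributes 2 to ‖z−z′‖. All our constructions act separately on the components of the support, so a source need not be known before it arrives.

**Corollary 10.** *Let the sizes be fixed, and let z₁,…,z_q be fractional assignments chosen independently of our random choices. One can generate assignments σ₁,…,σ_q online such that each σ_t satisfies (i) and (ii) of Theorem 9 for z_t, and*

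$$E\sum_{t=2}^q d(\sigma_{t-1},\sigma_t)\le C'(\varepsilon)\sum_{t=2}^q\|z_t-z_{t-1}\|.$$

*For fixed ε, this process can be simulated up to total variation distance ζ in time polynomial in n, k, q and log(1/ζ). Here arithmetic operations and draws from standard distributions count as single steps.*

**Proof.** Keep the seeds of Lemmas 1, 2 and 7 fixed. When the integral plan changes, update M as in the proof of Lemma 6, which needs one fresh sample M″. Redraw the injections on the edges that meet D. Keep the chosen matchings on the common components and redraw the others. By induction, the matching, the injections and the choices have the prescribed joint law at every time. So the bounds of Theorem 9 apply to each step.

For the simulation, stop the iteration in Lemma 1 after O(log(nKq/ζ)) rounds. In Lemma 2, each edge of the support lies on a bounded number of relevant cycles, whose random numbers are drawn when first needed. The weights λ_e lie between positive constants. So ν can be sampled up to distance ζ/(2q) in polynomial time by the algorithm of Jerrum and Sinclair [13]. The remaining steps are clearly polynomial. □

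Thus any online algorithm for the fractional problem yields one for the unsplit problem against an oblivious adversary. The loads are as in Theorem 9, and the movement grows by a constant factor.

The corollary also applies offline. Suppose that the present sources, allowed pairs, nonnegative costs and capacities u_t(y) vary over time, and that every reassignment has the same price. The relaxation in which d is replaced by ½‖·‖ is a linear program. Rounding its optimum multiplies the expected transportation cost by at most 1+ε and the expected reassignment cost by at most 2C′(ε). If pairs with p(x,y) > u_t(y) are excluded beforehand, all loads are at most (2+ε)u_t(y).

Finally, the slack in Theorem 8 cannot be dropped.

**Proposition 11.** *No rounding has the properties in Theorem 8 for ε = 0 with a finite constant. For ε > 0, any such rounding has C(ε) ≥ ⌊1/(18ε)⌋/4.*

**Proof.** Take a path with r sources and r+1 sinks, and a second path with r+1 sources and r sinks. Their ends can be joined into a cycle in two ways. Let z and z′ equal 1/2 on these two cycles, so that ‖z−z′‖ = 2.

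Each cycle has two perfect matchings. A perfect matching of the first cycle and one of the second differ on all sources of one of the two paths. Hence W(μ_z,μ_{z′}) ≥ r, which proves the first assertion.

For ε > 0, multiply z and z′ by 1−ε, and send ε from each source to a private sink. Let r := ⌊1/(18ε)⌋, which we may assume to be positive. Each rounding uses a private sink with probability at most (2r+1)ε(1+ε) ≤ 1/4. So W(μ_z,μ_{z′}) ≥ r/2, while ‖z−z′‖ ≤ 2. □

We do not know whether C(ε) can be made polynomial in 1/ε, or whether the edge probabilities in Theorem 8 can be made exactly equal to z.
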